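# In-Sample RL at the Minimax Rate via a Flattened Evaluation Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The Regularized Evaluation Gap (REG) method of Shen et al. (2026) learns a policy offline by minimizing one convex objective over a class of state-value functions. With the square loss, its regret bound is at best of order $n^{-1/4}$. We show that a suitably shaped loss makes regret *linear* in the duality gap of this objective. Suppose that a class of complexity $\Lambda$, bounded by the horizon $H$, contains the dual solution. The same estimator then has regret $\tilde O(H\sqrt{C\Lambda/n})$ against any policy with density ratio at most $C$. If the ratio only has $L^p$ norm $\rho$, the regret is $\tilde O(H(\rho^q\Lambda/n)^{1/(q+1)})$, where $1/p+1/q=1$. A data-driven rule attains these rates without knowing the coverage. We prove a lower bound that matches them in sample size, complexity, coverage and horizon, up to logarithmic factors.

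## 1. Introduction

Offline reinforcement learning (RL) seeks a good policy from logged experience. Logs rarely cover every action that a policy might try, so a learner must trade return against reliability. In-sample methods do so by fitting a value function on the logged actions and then reweighting the behavior policy.

Shen et al. (2026) derive such a method from a robust optimization problem with a convex loss $f$ and two tolerances $\epsilon_1,\epsilon_2$. Their main result, Theorem 4.6, bounds its regret using only the complexity of a state-value class. For the square loss, the bound has the form
$$\epsilon_1+\sqrt{\epsilon_2}+\frac{\mathcal R_n+\sqrt{\log(1/\delta)/n}}{\sqrt{\epsilon_2}},$$
where $\mathcal R_n$ is a Rademacher complexity. Even for a finite class, no choice of tolerances improves on $n^{-1/4}$. The authors leave open both a tight analysis and a rule for choosing the tolerances.

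We address both questions. Our contributions are as follows.

1. We prove a deterministic inequality that bounds regret linearly in the duality gap. It does not require the learned weights to satisfy the Bellman flow equations.
2. For finite and parametric classes, we improve $n^{-1/4}$ to $n^{-1/2}$ under a bounded density ratio, and to $n^{-1/3}$ under the second-moment condition that square-loss REG imposes. Both are cases of one bound that holds for every comparator, with multipliers chosen from data.
3. We show that these rates are minimax optimal up to logarithms, including their dependence on the horizon. The lower bound applies to every learner and to a broad family of losses.

## 2. Related Works

**Regularized Duals.** REG is related to the occupancy duals of Nachum & Dai (2020) and Lee et al. (2021). Zhan et al. (2022) obtain regret $n^{-1/6}$ from sampled transitions, with bounded ratios and realizable value and weight classes. Zhu & Zhang (2023) analyze a value-only quadratic dual for deterministic or learned dynamics. Both analyses take the square root of an $n^{-1/2}$ objective error. We follow Shen et al. in using exact one-step backups. Our upper bounds therefore compare directly with these two works when the dynamics are deterministic (Corollary 4.7).

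**Root-$n$ Rates under Further Assumptions.** Rashidinejad et al. (2023) and Ozdaglar et al. (2023) reach $n^{-1/2}$ under model, completeness-type or gap assumptions. Zhu et al. (2023) do so under second-moment coverage by realizing the value of every candidate policy. Liu et al. (2026) obtain this rate for a fixed regularized objective. We bound unregularized regret, with one realizable function per setting of the multipliers.

**Techniques.** Our loss imitates entropic regularization (Peters et al., 2010) at small weights. Huang et al. (2025) mix entropic and quadratic penalties, and our curvature condition resembles that of Bach (2010). We borrow second-order Hellinger comparisons (Wang et al., 2024; Foster et al., 2024) and the total-variance argument (Azar et al., 2013; Ren et al., 2021), and apply them to weights that need not form an occupancy measure. We measure coverage by the divergence that Block & Polyanskiy (2023) use for rejection sampling. Our lower bound hides random labels in a large state space, as do Foster et al. (2022), Jia et al. (2024) and Liu et al. (2026).

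## 3. Preliminaries

Consider a finite MDP of any size, with rewards $r\in[0,1]$, initial law $d_0$ and horizon $H=1/(1-\gamma)$. Let $d_\pi$ be the normalized discounted occupancy of $\pi$, and let $J_\pi=\mathbb E_{d_\pi}r\in[0,1]$. Unnormalized regrets are $H$ times ours.

The data are $n\ge3$ independent transitions with $(s_i,a_i)\sim\nu:=d_\mu$, where $\mu$ is the behavior policy. We write $\hat{\mathbb E}$ for the sample average and $w_\pi=d_\pi/\nu$. The letter $c$ denotes a universal constant that may change between uses, and $\tilde O$ hides powers of $\log n$.

The advantage of a function $V$ is $A_V(s,a)=r(s,a)+\gamma\mathbb E[V(s')\mid s,a]-V(s)$. The flow equations give
$$J_\pi=(1-\gamma)\mathbb E_{d_0}V+\mathbb E_{d_\pi}A_V.\tag{1}$$

Let $\mathcal F$ be a compact class with $\|V\|_\infty\le B$, and put $D=H+2B$, so that $|A_V|\le D$. If $\mathcal N(u)$ is the sup-norm covering number of $\mathcal F$, define
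$$\Lambda=\inf_{u>0}\{nu/D+\log(8\mathcal N(u)/\delta)\}.$$
For a finite class, $\Lambda\le\log(8|\mathcal F|/\delta)$. For a Lipschitz parametric class, $\Lambda$ is at most the dimension, up to logarithms.

**The REG Estimator.** Fix an even convex loss $f$ with $f(0)=f'(0)=0$, and multipliers $\alpha_1,\alpha_2>0$. Set
$$\ell(x)=\alpha_1\alpha_2f(x_+/\alpha_1),\qquad\omega=\ell',\qquad L(V)=(1-\gamma)\mathbb E_{d_0}V+\mathbb E_\nu\ell(A_V).$$
Let $\hat L$ replace $\mathbb E_\nu$ by $\hat{\mathbb E}$. For weights $w\ge0$, let $\pi_w(a|s)\propto\mu(a|s)w(s,a)$, defined arbitrarily where the normalizer vanishes. Write $\pi_V$ when $w=\omega(A_V)$. REG returns $\hat\pi=\pi_{\hat V}$, where $\hat V$ minimizes $\hat L$ over $\mathcal F$.

As in Shen et al., the objective and the policy use $d_0$, $\mu$ and the exact backup $A_V$. Some access of this kind is necessary for a bound that involves only $\mathcal F$. Already in a contextual bandit, knowing $V$ does not reveal the good action at an unseen context.

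## 4. Offline RL via a Flattened Evaluation Loss

We first isolate the difficulty in turning a value function into a policy. We then resolve it through the shape of the loss, derive the regret bounds, and give a tuning rule. Proofs are in Appendix A.

### 4.1. The Challenge of Policy Extraction

Let $\psi(w)=\sup_x\{wx-\ell(x)\}$, and let $\pi^\circ$ maximize $J_\pi-\mathbb E_\nu\psi(w_\pi)$ over policies with $d_\pi\ll\nu$. Write $w^\circ$ for its ratio. By (1), the **duality gap** of $V$ is
$$G(V):=L(V)-J_{\pi^\circ}+\mathbb E_\nu\psi(w^\circ)=\mathbb E_\nu\big[\ell(A_V)+\psi(w^\circ)-w^\circ A_V\big]\ge0.\tag{2}$$
Put $G_{\mathcal F}=\min_{V\in\mathcal F}G(V)$. It vanishes when $\mathcal F$ contains an unrestricted minimizer of $L$.

We charge a comparator $\pi$ the amount
$$\Psi(\pi)=\sup_{\|A\|_\infty\le D}\{\mathbb E_{d_\pi}A-\mathbb E_\nu\ell(A)\}.$$
Identity (1) gives $J_\pi\le L(V)+\Psi(\pi)$ for all $V\in\mathcal F$. If $\pi$ is feasible for REG's tolerances and $\alpha_2\ge\epsilon_1/\epsilon_2$, then $\Psi(\pi)\le\alpha_1\epsilon_1$ (Appendix A.2).

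The difficulty is to bound $J_{\pi_V}$ from below. The proof of Shen et al. takes the dual optimum to lie in $\mathcal F$. In its equation (29), it also treats the fitted weights as the occupancy ratio of the fitted policy. The latter can fail, because minimizing over $\mathcal F$ does not enforce flow conservation at every state. We account for the first step through $G_{\mathcal F}$ and dispense with the second.

### 4.2. Regret Is Linear in the Duality Gap

**Assumption 4.1.** The function $\omega$ is locally Lipschitz and positive on $(0,\infty)$. For some $m\ge1$ and $\beta,\tau>0$, and almost every $x>0$,
$$\frac{\omega(x)}{mx}\le\omega'(x)\le\frac{\omega(x)+\tau}{\beta}.$$

**Theorem 4.2** (Linear Comparison). *Under Assumption 4.1, every $V$ with $\|V\|_\infty\le B$ satisfies*
$$J_{\pi_V}\ge L(V)-60mD\big(\tau+G(V)/\beta\big).$$

For the square loss, the largest admissible $\beta$ is $\tau\alpha_1/\alpha_2$. Optimizing $\tau$ then leaves an error of order $\sqrt{G(V)}$. To make $\tau$ negligible, we flatten the loss near zero. For $k,m\ge1$, define the even loss $f_{k,m}$ by
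$$f_{k,m}(0)=0,\qquad f_{k,m}'(x)=\min\{x^k,x^{1/m}\}\quad(x\ge0).$$
It is convex and $k$-smooth, so Shen et al.'s assumptions allow it, and $f_{1,1}$ is the square loss. It satisfies Assumption 4.1 with
$$\beta=\alpha_1/(ek),\qquad\tau=\alpha_2e^{-k}.\tag{3}$$
Indeed, $x\omega'/\omega\in\{k,1/m\}$, which gives the lower bound everywhere and $\omega'\le\omega/\beta$ for $x\ge\alpha_1/e$. For smaller $x$, we have $\omega'\le k\alpha_2e^{1-k}/\alpha_1=\tau/\beta$.

### 4.3. Theoretical Analysis

From now on, $k=\lceil\log n\rceil$ and $\bar\omega=\max\{1,\omega(D)\}$. For $W\ge1$, define
$$U_\pi(W)=\sum_{s,a}\big(d_\pi(s,a)-W\nu(s,a)\big)_+,\qquad\varepsilon_W=Dk^{3/2}\sqrt{W\Lambda/n}.$$
Thus $U_\pi(W)$ is the mass of $d_\pi$ that weights of size $W$ cannot reproduce. It is defined even when $\pi$ leaves the support of the data.

**Theorem 4.3** (Main Result).

*(a) Under Assumption 4.1, with probability at least $1-\delta$, every policy $\pi$ satisfies*
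$$J_\pi-J_{\hat\pi}\le\Psi(\pi)+cmD\left(\tau+\frac{G_{\mathcal F}}{\beta}+\frac{mD\bar\omega\Lambda}{\beta n}\right).$$

*(b) Let $1\le W\le n/\Lambda$, and take $f=f_{k,k}$, $\alpha_1=\varepsilon_W$ and $\alpha_2=W$. Suppose that $G_{\mathcal F}\le DW\Lambda/n$. With probability at least $1-\delta$, every policy $\pi$ satisfies*
$$J_\pi-J_{\hat\pi}\le\underbrace{D\,U_\pi(W)}_{\text{Coverage Error}}+\underbrace{cD\log^{3/2}(n)\sqrt{W\Lambda/n}}_{\text{Statistical Error}}.$$

The two terms in (b) separate the comparator from the function class.

- **Coverage Error.** This term is zero for every policy with $w_\pi\le W$. No coverage condition is placed on $\pi^\circ$ or $\hat\pi$.
- **Statistical Error.** This term includes the regularization bias. The duality gap of $\hat V$ is $\tilde O(DW\Lambda/n)$, Theorem 4.2 multiplies it by $\tilde O(D/\alpha_1)$, and the bias is $\alpha_1$.

**Corollary 4.4.** *In the setting of Theorem 4.3(b), the following hold.*

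*(a) If $w_\pi\le C$, then $W=C$ gives $J_\pi-J_{\hat\pi}=\tilde O\big(D\sqrt{C\Lambda/n}\big)$.*

*(b) If $\|w_\pi\|_{L^p(\nu)}\le\rho$ with $1<p<\infty$, then $W=(\rho^{2p}n/\Lambda)^{1/(2p-1)}$ gives*
$$J_\pi-J_{\hat\pi}=\tilde O\Big(D\big(\rho^q\Lambda/n\big)^{1/(q+1)}\Big),\qquad q=\frac p{p-1}.$$

For the square loss, REG's feasibility constraint reads $\sqrt{2\epsilon_2}\,\|w_\pi\|_{L^2(\nu)}\le\epsilon_1$. The comparator in Shen et al.'s Corollary 4.7 therefore falls under $p=2$, where our rate is $n^{-1/3}$.

**The Role of $\alpha_1$ and $\alpha_2$.** The flattened loss separates the two multipliers. Weights rise steeply as the advantage approaches $\alpha_1$, and then stay within a constant factor of $\alpha_2$. Hence $\alpha_1$ sets the resolution at which actions are compared, and $\alpha_2$ sets how far the data may be reweighted.

**The Role of the Function Class.** The faster rates use a small $\Lambda$. If only the worst-case Rademacher complexity $\mathcal R_n$ of $\mathcal F$ is controlled, we recover the exponent stated by Shen et al., without treating the fitted weights as an occupancy ratio.

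**Proposition 4.5.** *Let $\pi^*$ be optimal among policies with $d_\pi\ll\nu$, and let $\|w_{\pi^*}\|_{L^2(\nu)}\le\rho$. Put $\mathfrak r=\mathcal R_n+D\sqrt{\log(4/\delta)/n}$. Take $f=f_{k,1}$, $\alpha_1=\sqrt{D\rho\mathfrak r}$ and $\alpha_2=\rho^2$. If $G_{\mathcal F}=0$, then $J_{\pi^*}-J_{\hat\pi}=\tilde O(\sqrt{D\rho\mathfrak r})$ with probability at least $1-\delta$.*

### 4.4. Practical Algorithm

The best $W$ depends on the unknown coverage. Theorem 4.2 turns the training objective into a lower confidence bound on return, which lets us select $W$ from data. In Algorithm 1, $c_0$ is a universal constant and $\Lambda$ is computed with $\delta/(2\log_2(2n))$ in place of $\delta$.

**Algorithm 1** Self-Tuned REG

1. For each $W\in\{1,2,4,\dots\}$ with $W\le n/\Lambda$, minimize the objective $\hat L_W$ of Theorem 4.3(b) to obtain $\hat V_W$.
2. Give $W$ the score $\hat L_W(\hat V_W)-c_0\varepsilon_W$.
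3. Return the policy with the highest score.

**Theorem 4.6** (Adaptation). *Suppose that $G_{\mathcal F}\le DW\Lambda/n$ for each $W$ in the grid. With probability at least $1-\delta$, the return of Algorithm 1's policy is at least its score, and every policy $\pi$ satisfies*
$$J_\pi-J_{\hat\pi}\le\inf_{W\ge1}\{D\,U_\pi(W)+c\,\varepsilon_W\}.$$

**Deterministic Dynamics.** Here each logged transition reveals $A_V(s_i,a_i)$. A weight class also removes the need for backups at deployment.

**Corollary 4.7.** *In Theorem 4.3(b), suppose that the dynamics are deterministic, $\mathcal F$ is finite and $G_{\mathcal F}=0$. Let $\mathcal W\ni w^\circ$ be a finite class of weights with values in $[0,\bar\omega]$. Among pairs $(V,w)$ with $w=\omega(A_V)$ on the sample, choose one that minimizes $\hat L(V)$. Then $\pi_w$ satisfies the same bound, with $\Lambda=\log(16|\mathcal F||\mathcal W|/\delta)$.*

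## 5. A Matching Lower Bound

We allow a learner all the information that REG uses. It knows $\mathcal F$, the loss, $\mu$ and $d_0$. It observes $n$ transitions and the backups $A_V(s_i,a_i)$ for all $V\in\mathcal F$. It returns a stationary policy, which may also consult every $A_V(s,\cdot)$ at the current state.

**Theorem 5.1.** *Let $T=\lceil8\log(8n)\rceil$ and $2(T+4)\le H\le n$. Let $K\ge1$ be an integer, $W\ge2$ and $\theta\in[1/n,1]$. Fix any loss and multipliers for which $\omega$ is an increasing bijection of $[0,\infty)$ with $\omega(1/4)\ge20$.*

*There are a family of MDPs, a common behavior policy, and a class $\mathcal F$ with $B=H$ and $\log|\mathcal F|\le K\log(10n)$, such that:*

1. *Every MDP in the family has $G_{\mathcal F}=0$.*
2. *Every MDP has an optimal policy $\pi^*$ with $w_{\pi^*}\le10W$ and $d_{\pi^*}(w_{\pi^*}>20)\le\theta$.*
3. *Every learner has, on some MDP in the family,*
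$$\mathbb E[J_{\pi^*}-J_{\hat\pi}]\ge\frac1{1000}\min\left\{1,\ H\theta,\ H\sqrt{\frac{KW}{nT}}\right\}.$$

Taking $\theta=1$ and $W=C/10$ matches Corollary 4.4(a) for $C\ge20$, since $D=3H$.

For Corollary 4.4(b) with $\rho\ge20$, choose $W$ so that $\theta=\sqrt{KW/(nT)}$ satisfies $\theta(10W)^{p-1}=\rho^p/2$. Whenever $\theta\le1$, this gives $W\ge2$ and
$$\mathbb E_\nu w_{\pi^*}^p\le20^{p-1}+\rho^p/2\le\rho^p,\qquad\theta\ge c\big(\rho^qK/(nT)\big)^{1/(q+1)}.$$

The condition on $\omega$ holds for every $f_{k,m}$, including the square loss, when $\alpha_1\le1/4$ and $\alpha_2\ge20$.

## 6. Conclusion

Flattening the loss makes REG's regret linear in its duality gap. This gives minimax rates, up to logarithms, under every moment condition of order $p>1$ on the density ratio, along with a rule for selecting the multipliers. The results concern the dual estimator, and the function to be realized depends on the loss and multipliers. They do not cover the neural actor–critic implementation of Shen et al. or single-sample backups under stochastic dynamics.

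# A. Proofs

## A.1. Proof of Theorem 4.2

Define the Bregman divergence
$$\mathrm{Br}(x,y)=\ell(x)-\ell(y)-\omega(y)(x-y)=\int_y^x(\omega(t)-\omega(y))\,dt.$$
Under Assumption 4.1, $\omega$ is an increasing bijection of $[0,\infty)$. With $y^\circ=\omega^{-1}(w^\circ)\ge0$, equation (2) becomes $G(V)=\mathbb E_\nu\mathrm{Br}(A_V,y^\circ)$.

**Lemma A.1.** *Under Assumption 4.1:*

1. *$\ell(x)\le(1-\frac1{2m})\,x\omega(x)$ for all $x$.*
2. *$(\sqrt{\omega(x)}-\sqrt{\omega(y)})^2\le2\tau+2\,\mathrm{Br}(x,y)/\beta$ for all $x,y$.*
3. *$(\ell(x)-\ell(y))^2\le12mD\bar\omega\,\mathrm{Br}(x,y)$ for $x,y\in[-D,D]$.*

*Proof.* (1) Both sides vanish for $x\le0$. For $x>0$, we have $x\omega(x)-\ell(x)=\int_0^xt\omega'(t)\,dt\ge\ell(x)/m$. Now use $m/(m+1)\le1-1/(2m)$.

(2) Put $a=\omega(y)+\tau$ and $b=\omega(x)+\tau$. Insert $1\ge\beta\omega'/(\omega+\tau)$ in the integral defining $\mathrm{Br}$, and substitute $v=\omega(t)+\tau$. This gives
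$$\frac{\mathrm{Br}(x,y)}\beta\ge\int_a^b\frac{v-a}v\,dv=b-a-a\log\frac ba\ge(\sqrt b-\sqrt a)^2,$$
where the last step uses $\log z\le2(\sqrt z-1)$. Also, $|\sqrt{\omega(x)}-\sqrt{\omega(y)}|\le|\sqrt b-\sqrt a|+\sqrt\tau$. Squaring proves the claim.

(3) The function $\omega(t)e^{-t/(mD)}$ is nondecreasing on $[-D,D]$. With $z=(x-y)/(mD)\in[-2,2]$, it follows that
$$\mathrm{Br}(x,y)\ge mD\,\omega(y)(e^z-1-z)\ge\frac{\omega(y)(x-y)^2}{4mD}.$$
Moreover, $\mathrm{Br}(x,y)\le2D\bar\omega$. Substitute both bounds into $(\ell(x)-\ell(y))^2\le2\,\mathrm{Br}(x,y)^2+2\omega(y)^2(x-y)^2$. □

**Lemma A.2** (Evaluation with Inexact Weights). *Let $w\ge0$ and $\tilde d=w\nu$. Let $d$ be the occupancy of any policy, and put $h^2=\sum_{s,a}(\sqrt{\tilde d}-\sqrt d)^2$. For $\|V\|_\infty\le B$ and $\xi\in(0,1]$,*
$$\big|J_{\pi_w}-(1-\gamma)\mathbb E_{d_0}V-\mathbb E_\nu[wA_V]\big|\le\xi\,\mathbb E_\nu[w|A_V|]+15Dh^2/\xi.$$

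*Proof.* Extend $\tilde d$ and $d$ to triples $(s,a,s')$ through the transition kernel. This leaves $h$ unchanged. Write $\langle\cdot,\cdot\rangle$ for integration. Since
$$\tilde d-d=2\sqrt{\tilde d}\,\big(\sqrt{\tilde d}-\sqrt d\big)-\big(\sqrt{\tilde d}-\sqrt d\big)^2,$$
Cauchy–Schwarz gives, for any function $\varphi$,
$$|\langle\tilde d-d,\varphi\rangle|\le2h\sqrt{\langle\tilde d,\varphi^2\rangle}+h^2\|\varphi\|_\infty.\tag{4}$$

Let $V^{\pi_w}$ be the unnormalized value function of $\pi_w$. Set $u=V^{\pi_w}-V$ and $g=\gamma u(s')-u(s)$, so that $|u|\le D$ and $|g|\le2D$. The Bellman equation says that $g+A_V$ has mean zero given $s$ when $a\sim\pi_w$. The conditional action law of $\tilde d$ is $\pi_w$, so
$$\langle\tilde d,g\rangle=-\langle\tilde d,A_V\rangle,\qquad\langle\tilde d,u(s)g\rangle=-\langle\tilde d,u(s)A_V\rangle.\tag{5}$$
The flow equations for $d$ give $\langle d,g\rangle=-(1-\gamma)\mathbb E_{d_0}u$. The left side of the lemma therefore equals $|\langle\tilde d-d,g\rangle|$. By (4), it is at most $2h\sqrt X+2Dh^2$, where $X=\langle\tilde d,g^2\rangle$.

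To bound $X$, put $Y=\langle\tilde d,|A_V|\rangle$ and
$$g_2=\gamma^2u(s')^2-u(s)^2=g^2+2u(s)g.$$
We have $|g_2|\le\min\{D^2,2D|g|\}$. The flow equations applied to $u^2$ give $\langle d,g_2\rangle\le0$. By (4) and (5),
$$X=\langle\tilde d,g_2\rangle+2\langle\tilde d,u(s)A_V\rangle\le4Dh\sqrt X+D^2h^2+2DY.$$
Since $4Dh\sqrt X\le X/2+8D^2h^2$, we obtain $X\le18D^2h^2+4DY$. Hence
$$2h\sqrt X+2Dh^2\le11Dh^2+4h\sqrt{DY}\le\xi Y+15Dh^2/\xi.\qquad\square$$

**Proof of Theorem 4.2.** Apply Lemma A.2 with $w=\omega(A_V)$, $d=w^\circ\nu$ and $\xi=1/(2m)$. Lemma A.1(2) gives $h^2\le2\tau+2G(V)/\beta$. Since $w$ vanishes where $A_V<0$,
$$J_{\pi_V}\ge(1-\gamma)\mathbb E_{d_0}V+\big(1-\tfrac1{2m}\big)\mathbb E_\nu[A_V\omega(A_V)]-30mDh^2.$$
By Lemma A.1(1), the first two terms sum to at least $L(V)$. □

## A.2. Proofs of Theorem 4.3 and Corollary 4.4

Fix $\bar V\in\arg\min_{\mathcal F}G$, and put $Z_V=\ell(A_V)-\ell(A_{\bar V})$.

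**Lemma A.3.** *With probability at least $1-\delta$, every $V\in\mathcal F$ satisfies*
$$|(\mathbb E_\nu-\hat{\mathbb E})Z_V|\le\tfrac12\big(G(V)+G_{\mathcal F}\big)+cmD\bar\omega\Lambda/n.$$
*On this event, $\hat L(V)\le\hat L(\bar V)$ implies $G(V)\le3G_{\mathcal F}+cmD\bar\omega\Lambda/n$.*

*Proof.* Let $\bar y=\min\{y^\circ,D\}$. The map $y\mapsto\mathrm{Br}(x,y)$ is nondecreasing for $y\ge x$, so $\mathrm{Br}(A_V,\bar y)\le\mathrm{Br}(A_V,y^\circ)$. Add and subtract $\ell(\bar y)$ in $Z_V$, and apply Lemma A.1(3):
$$\mathbb E_\nu Z_V^2\le24mD\bar\omega\big(G(V)+G_{\mathcal F}\big).$$
Also $|Z_V|\le D\bar\omega$. Bernstein's inequality, a union bound and the AM–GM inequality show that every $V$ in a minimal $u$-cover drawn from $\mathcal F$ satisfies
$$|(\mathbb E_\nu-\hat{\mathbb E})Z_V|\le\tfrac12\big(G(V)+G_{\mathcal F}\big)+cmD\bar\omega\log(2\mathcal N(u)/\delta)/n.$$
Moving $V$ by $u$ changes $Z_V$ by at most $2\bar\omega u$ and $G(V)$ by at most $3\bar\omega u$. Choosing $u$ near the infimum in $\Lambda$ proves the first claim. For the second, $\hat L(V)\le\hat L(\bar V)$ gives $G(V)-G_{\mathcal F}\le(\mathbb E_\nu-\hat{\mathbb E})Z_V$. □

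**Proof of Theorem 4.3.** For (a), combine $J_\pi\le L(\hat V)+\Psi(\pi)$ with Theorem 4.2 and Lemma A.3.

For (b), we have $\omega\ge W$ on $[\alpha_1,\infty)$, so $\ell(x)\ge W(x-\alpha_1)_+$. Since $A\le\alpha_1+(A-\alpha_1)_+$,
$$\Psi(\pi)\le\alpha_1+D\,U_\pi(W).\tag{6}$$
Next, $D/\alpha_1\le n\le e^k$ gives $\bar\omega\le eW$, and (3) gives $\tau\le W/n$. The remaining terms in (a) are therefore at most
$$c\big(kDW/n+k^3D^2W\Lambda/(n\alpha_1)\big)\le c\,\varepsilon_W.\qquad\square$$

**Proof of Corollary 4.4.** In (a), $U_\pi(C)=0$. In (b), the stated $W$ satisfies
$$U_\pi(W)\le\rho^pW^{1-p}=\sqrt{W\Lambda/n}=(\rho^q\Lambda/n)^{1/(q+1)}.$$
If $W\notin[1,n/\Lambda]$, the claimed bounds exceed one and hold trivially. □

**Feasible Policies.** Every function is a Bellman residual (Shen et al., 2026, Lemma A.1). Thus $\pi$ is feasible exactly when $\mathbb E_\nu f(\Delta)\le\epsilon_2$ implies $|\mathbb E_{d_\pi}\Delta|\le\epsilon_1$. Given $A$, put $\Delta=A_+/\alpha_1$ and $t=\mathbb E_\nu f(\Delta)/\epsilon_2$. By convexity, $\Delta/\max\{1,t\}$ satisfies the premise. When $\alpha_2\epsilon_2\ge\epsilon_1$, this yields
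$$\mathbb E_{d_\pi}A-\mathbb E_\nu\ell(A)\le\alpha_1\big(\max\{1,t\}\epsilon_1-t\alpha_2\epsilon_2\big)\le\alpha_1\epsilon_1.$$

## A.3. Proof of Proposition 4.5

We use Theorem 1 of Srebro et al. (2010). Consider a nonnegative $S$-smooth loss bounded by $b$, and a predictor class with worst-case Rademacher complexity $\mathcal R$. With probability at least $1-\delta$, the risk $R$ and empirical risk $\hat R$ of every predictor satisfy
$$R-\hat R\le\sqrt{\Gamma\hat R}+\Gamma,\qquad\Gamma=c\big(S\mathcal R^2\log^3n+b\log(1/\delta)/n\big).$$
The same inequality then holds with $R$ under the root, since it is trivial when $\hat R>R$.

Here $\ell$ is $S$-smooth with $S=k\rho^2/\alpha_1$. Modifying it beyond $D$, we may take $b=SD^2$. By Jensen's inequality, the class $\{A_V-r\}$ has complexity at most $2\mathcal R_n$. Put $z=\alpha_1/D=\rho\mathfrak r/\alpha_1$. We may assume $z\le1$, since otherwise the claim is trivial. Then $\Gamma=\tilde O(\alpha_1z^2)$ and $\tau\le\rho^2/n\le z^4$.

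Since $\ell(x)\ge\rho^2(x-\alpha_1)_+^2/(2\alpha_1)$, we have $\psi(w)\le\alpha_1(w+w^2/(2\rho^2))$. The optimality of $\pi^*$ and $\pi^\circ$ gives
$$\max\{\Psi(\pi^*),\ \mathbb E_\nu\psi(w^\circ)\}\le\mathbb E_\nu\psi(w_{\pi^*})\le3\alpha_1/2.$$
Because $\omega(x)/x$ is nondecreasing, $\psi(2w)\le4\psi(w)$. Fenchel's inequality at $2w$ then gives $wx\le\ell(x)/2+2\psi(w)$. By (2), $\mathbb E_\nu\ell(A_V)\le2G(V)+3\alpha_1$.

Apply the cited theorem to $\hat V$ and Bernstein's inequality to $\bar V$, each with failure probability $\delta/2$. We obtain $G(\hat V)\le c\sqrt{\Gamma(G(\hat V)+\alpha_1)}+c\Gamma$, so $G(\hat V)=\tilde O(\alpha_1z)$. Theorem 4.2 bounds the regret by $3\alpha_1/2+\tilde O(Dz)=\tilde O(\alpha_1)$. □

## A.4. Proofs of Theorem 4.6 and Corollary 4.7

**Proof of Theorem 4.6.** Fix a grid value $W$. Since $G_{\mathcal F}\le D$, we have $\mathbb E_\nu\ell(A_{\bar V})\le1+G_{\mathcal F}+B\le2D$. Hence $\mathbb E_\nu\ell(A_{\bar V})^2\le2D^2\bar\omega$, and Bernstein's inequality gives $|\hat L_W(\bar V)-L_W(\bar V)|\le c\varepsilon_W$. Lemma A.3 transfers this bound to $\hat V_W$.

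Take a union bound over the grid, and choose $c_0$ large enough. Theorem 4.2 and (6) then give, for every grid value and every $\pi$,
$$J_{\pi_{\hat V_W}}\ge\hat L_W(\hat V_W)-c_0\varepsilon_W\ge J_\pi-D\,U_\pi(W)-2c_0\varepsilon_W.$$
Algorithm 1 maximizes the middle expression. For a general $W\ge1$, round up to a power of two. If the result exceeds $n/\Lambda$, the bound is trivial. □

**Proof of Corollary 4.7.** Since $G(\bar V)=0$, the pair $(\bar V,w^\circ)$ is admissible. Lemma A.3 therefore bounds the gap of the chosen $V$.

A pair with $\nu(w\ne\omega(A_V))>\Lambda/n$ is admissible with probability at most $e^{-\Lambda}$. With probability at least $1-\delta/2$, no such pair is admissible. For the chosen pair, it follows that
$$h^2\le4\tau+4G(V)/\beta+2\bar\omega\Lambda/n,\qquad\mathbb E_\nu\Big[w\Big(A_V-\frac{|A_V|}{2k}\Big)\Big]\ge\mathbb E_\nu\ell(A_V)-3D\bar\omega\Lambda/n,$$
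where $h$ compares $w\nu$ with $w^\circ\nu$. Lemma A.2 gives $J_{\pi_w}\ge L(V)-c\varepsilon_W$, and (6) completes the proof. □

## A.5. Proof of Theorem 5.1

The agent repeatedly crosses a random corridor. Action 1 is slightly safer in ordinary corridors. In a few trap corridors, playing it too often leads to a dangerous exit that the behavior policy almost never reaches. We arrange that the dual solution does not record the action history.

Set
$$\eta=\min\Big\{\theta,\frac1H,\sqrt{\frac{KW}{nT}}\Big\},\qquad M=\Big\lceil\frac4{\eta T}\Big\rceil.$$
Then $1/n\le\eta\le1/(2T)$, $(1-\eta)^T\ge1/2$ and $8\le M\le5/(\eta T)\le5n$.

Call a string in $\{0,1\}^T$ *lopsided* if it has more than $3T/4$ ones. By Hoeffding's inequality, a uniform string is lopsided with probability $\zeta\le e^{-T/8}\le1/(8n)$.

**Step 1: A coarse MDP.** There are $K$ groups of $M$ corridors. A *world* specifies one trap corridor in each group and a bit $b$. The transitions are as follows.

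- The initial state $o$ moves to $(j,0)$ for a uniform corridor $j$.
- At $(j,t)$ with $t<T$, action $a\in\{0,1\}$ leads to a ledge $z_{j,a}$ with probability $\eta$, and to $(j,t+1)$ otherwise.
- State $(j,T)$ moves to $y$ with probability $\zeta$, and to $x$ otherwise.
- At a ledge, the action *fall* leads to an absorbing sink $\dagger$. The action *climb* leads to $o$, except at $z_{j,0}$ in an ordinary corridor, where it leads to $\dagger$.
- At $x$ and $y$, action $a\in\{0,1\}$ leads to $x_a$ and $y_a$, respectively. States $x_0,x_1,y_b$ move to $o$, and $y_{1-b}$ moves to $\dagger$.

The reward is zero at $\dagger$, $x_0$ and $y_{1-b}$, and one elsewhere. The behavior policy climbs with probability $1/W$ and is uniform at all other choices. Every world has $K$ traps, so $\nu$ is the same in all worlds.

We claim that, for every policy,
$$w_\pi\le10W\text{ on climbing pairs},\qquad w_\pi\le20\text{ on all other pairs}.\tag{7}$$

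A *round* runs from $o$ to the next arrival at $o$ or $\dagger$. Its length is at most $T+4$, and the law of this length does not depend on the policy. Let $\phi=\mathbb E\gamma^{\text{length}}$. A round has full length with probability at least $1/2$, so $1-\phi\ge(T+4)/(4H)$. It ends in the sink with probability at most $\eta T+\zeta\le(T+4)/H$. The renewal formula gives
$$\frac{d_\pi(o)}{\nu(o)}\le\frac{1-\phi+\eta T+\zeta}{1-\phi}\le5.$$

Corridor states, $x$ and $y$ have the same state ratio as $o$. Ledges and the states $x_a,y_a$ have state ratio at most $10$. So does the sink, because $\mu$ sends there at least half of the total mass on the ledges and $\{y_0,y_1\}$. Dividing by the action probabilities proves (7).

**Step 2: The dual solution.** Here $\psi'=\omega^{-1}$ is strictly increasing, so $w^\circ$ is unique. In a trap corridor, exchanging the two actions and the two ledges preserves the problem. We may therefore take $\pi^\circ$ to be uniform in trap corridors.

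By first-order optimality, $\pi^\circ$ is optimal for the modified reward $\tilde r=r-\psi'(w^\circ)$. Let $V$ be the optimal value function for $\tilde r$. Then $A_V\le\psi'(w^\circ)$, with equality where $w^\circ>0$. Since $\psi'(0)=0$,
$$\omega(A_V)=w^\circ.\tag{8}$$

By (7) and $\omega(1/4)\ge20$, we have $\tilde r\ge r-1/4$ away from climbing pairs. Also $\tilde r\le r$ everywhere. Hence $-H/4\le V\le H$ and $V(\dagger)\le0$. A policy that never climbs and that chooses $x_1$ and $y_b$ earns positive modified rewards until absorption. Thus $V(o)\ge V(\dagger)$.

At $x$ and $y$, the routes through $x_1$ and $y_b$ have modified value at least $\frac34(1+\gamma)+\gamma^2V(o)$. The other routes have value at most $1+\gamma^2V(o)$, which is smaller. So $\pi^\circ$ always chooses $x_1$ and $y_b$. As $x$ and $y$ have equal state ratios, $w^\circ$ and $\tilde r$ agree along these two routes. Therefore
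$$V(x)=V(y).\tag{9}$$

Let $\mathcal F$ collect these functions over all $2M^K$ worlds. It has the stated size and bound.

**Step 3: Hidden histories.** Replace each corridor state by $N$ copies, where $N$ is a large multiple of $2^T$. In an ordinary corridor, a transition into $(j,t)$ goes to a uniform copy.

In a trap corridor, label the copies of $(j,t)$ by the strings in $\{0,1\}^t$, using each string equally often. The labelings are uniformly random and independent. The corridor is entered at a uniform copy. Unless it reaches a ledge, action $a$ moves from label $\sigma$ to a uniform copy with label $\sigma a$. The last layer moves to $y$ if its label is lopsided, and to $x$ otherwise.

These MDPs form our family. Extend $\mu$ and each member of $\mathcal F$ to be constant across copies.

Any coarse policy that is uniform in trap corridors keeps its coarse occupancy, spread evenly over the copies. This applies to $\mu$ and $\pi^\circ$. By (9), the backups of every member of $\mathcal F$ are also unchanged. Thus (8) still holds, and (1) gives $L(V)=J_{\pi^\circ}-\mathbb E_\nu\psi(w^\circ)$. This proves property 1.

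Let $\pi^*$ play 1 in ordinary corridors, play uniformly in traps, always climb, and choose $x_1$ and $y_b$. It earns reward one forever, so it is optimal. It satisfies (7), and its climbing pairs have mass at most $\eta\le\theta$. This proves property 2.

**Step 4: The labels cannot be learned.** Draw the world uniformly. Generate the sample and the first $t_0$ deployment steps together. To draw a trap state, first determine its label and then pick a copy with that label.

At most $n_1=2n+t_0$ copies are drawn. Given the past, a draw repeats an earlier copy with probability at most $n_12^T/N$. Otherwise, by symmetry of the labeling, it is uniform among the unseen copies. The backups do not depend on the labels.

The experiment is therefore within total variation $2n_1^22^T/N$ of an *ideal* experiment, in which labels evolve as before but each draw displays an independent uniform copy index. Steps after $t_0$ affect the return by at most $\gamma^{t_0}$. These bounds hold for all learners. Taking $t_0$ and then $N$ large, it suffices to prove expected regret at least $H\eta/960$ in the ideal experiment.

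In that experiment, the sample consists of coarse transitions and independent copy indices. The logged pairs are independent of the world. Rewards, transitions and backups depend on the world only at $y_0$, $y_1$ and the pairs $(z_{j,0},\text{climb})$.

Call corridor $j$ *exposed* if $(z_{j,0},\text{climb})$ is logged. This has probability at most
$$\frac{n\eta}{2KMW}\le\frac{n\eta^2T}{8KW}\le\frac18.$$
The probability that $y_0$ or $y_1$ is a logged state is at most $n\zeta\le1/8$.

Fix a group, and let $I$ be its set of unexposed corridors. Markov's inequality gives $\Pr(|I|<M/2)\le1/4$. With probability at least $1/2$, therefore, $|I|\ge M/2$, the trap lies in $I$, and neither $y_0$ nor $y_1$ is logged. This event is determined by the data. Given such data, the trap is uniform on $I$ and $b$ is an independent fair bit.

**Step 5: The regret.** Condition on the data and on the learner's randomness. In the ideal experiment, the actions within a corridor are independent, and their law does not depend on the world. Draw all $T$ of them in advance. Let $\lambda_j$ be the probability that they are lopsided in corridor $j$. Let $\kappa_j$ be the probability that a round through $j$ ends in the sink.

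If $j$ is a trap, then $\kappa_j\ge\frac12\lambda_j\,\hat\pi(1-b\mid y)$. If $j$ is ordinary, a string that is not lopsided has at least $T/4$ zeros. Each of them leads to the fatal ledge $z_{j,0}$ with probability at least $\eta/2$, and these events are disjoint. Hence
$$\kappa_j\ge(1-\lambda_j)\frac{\eta T}8\ge\frac{1-\lambda_j}{2M}.$$
On the event of Step 4, every $j\in I$ therefore satisfies
$$\mathbb E[\kappa_j\mid\text{data}]\ge\frac{\lambda_j}{4|I|}+\Big(1-\frac1{|I|}\Big)\frac{1-\lambda_j}{2M}\ge\frac1{4M}.$$
Summing over $I$ and over the groups shows that $\kappa=\frac1{KM}\sum_j\kappa_j$ has $\mathbb E\kappa\ge1/(16M)$.

Given the world and the policy, rounds are independent, and each ends in the sink with probability $\kappa$. We always have $\kappa\le\eta T+1/M+\zeta\le2(T+4)/H$. Put $\bar\gamma=\gamma^{T+4}\ge1-(T+4)/H\ge1/2$. The sink pays nothing, so
$$1-J_{\hat\pi}\ge\sum_{i\ge1}\bar\gamma^{\,i}\kappa(1-\kappa)^{i-1}\ge\frac{\bar\gamma\kappa}{1-\bar\gamma+\kappa}\ge\frac{H\kappa}{6(T+4)}.$$
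Taking expectations and using $M\le5/(\eta T)$ gives
$$\mathbb E[J_{\pi^*}-J_{\hat\pi}]\ge\frac{H\eta T}{480(T+4)}\ge\frac{H\eta}{960}.$$
By Step 4, the average regret over the actual family is at least $H\eta/1000$ for large $N$. Some member attains at least this average, which proves property 3. □
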